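# MATCHING THE BEST SUBTEAM PARTITION WITHOUT KNOWING IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for subteam methods in cooperative multi-agent reinforcement learning assume that a good partition of the agents is supplied. We remove this assumption for finite discounted games accessed through a generative model. Consider $N$ agents with joint action space $\mathcal A$ and discount $\gamma$, and allow each subteam at most $M$ joint actions. Let $\xi$ be the error with which Bellman backups decompose over the best such partition, which may vary with the state. Our algorithm is told neither the partition nor $\xi$. Its running time is nearly linear in the number of states and polynomial in $N$, $M$, the horizon and the inverse accuracy. Its asymptotic suboptimality is

$$O\Big(\min\Big\{\sqrt{NM}\log^2M,\ \ \frac{\log|\mathcal A|}{\log M}+\log^6M\Big\}\Big)\cdot\frac{\xi}{1-\gamma}.$$

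For large teams with binary actions and $N^2\le M\le 2^{N^{1/7}}$, no algorithm making $\mathrm{poly}(M)$ queries improves on this by more than a constant factor, even when given the partition. In the same range, no such algorithm can find a partition whose error is within a factor $o(N/\log M)$ of the best. A good partition therefore cannot be learned, and yet its benefit can be obtained.

## 1 INTRODUCTION

The joint action space of a cooperative team grows exponentially with the number of agents. One remedy is to divide the agents into subteams that coordinate internally and otherwise act independently. Chen et al. (2026) gave this remedy a guarantee. If rewards and transitions decompose over $K$ subteams, so that action values are additive up to an error $\xi$, their bound for policy gradient has asymptotic suboptimality $2K\xi/(1-\gamma)$.

The partition is an input to that result. In experiments, Chen et al. (2026) build it separately at each state, by greedily merging agents according to dependency scores taken from domain knowledge. This leaves open whether a team that knows nothing about its own structure can do as well. Trying every group of $c$ agents costs about $N^c$, which is superpolynomial once $c$ grows with $N$. Learning the partition first also falls short: we show that every query-efficient method may return a partition whose error is $\Omega(K)$ times the optimum. Inserting that error into the bound above turns $K\xi$ into $K^2\xi$.

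We show that this loss can be avoided. An error of size $\xi$ can hide or imitate a weak interaction in any one subteam, but it cannot do so in many subteams at the same pair of joint actions. We search for a pair that exposes the remaining interactions of all subteams at once. The search uses only the structure found so far, and each success makes a finer search possible. Our contributions are the following.

- As a warm-up, we give dependency scores that can be estimated from team returns and for which greedy merging has a guarantee (Theorem 1). This is effective when subteams are small.
- Our main results give a polynomial-time algorithm whose bias is $O(K+\log^6M)\,\xi/(1-\gamma)$ against the best state-dependent partition with at most $M$ joint actions per subteam (Theorems 2 and 3). For large teams and polynomial-size subteam action spaces, it improves the known-partition bound of Chen et al. (2026) by any prescribed constant factor (Corollary 1).
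- For large teams with binary actions and $M\le2^{N^{1/7}}$, we show that the bias is optimal among polynomial-query algorithms up to polylogarithmic factors, and up to a constant when $M\ge N^2$. This holds even if the partition is known (Theorem 4).

All results use a generative model. The main algorithm is not a gradient method, and the exponent in its running time is large.

## 2 RELATED WORK

**Subteams and correlated policies.** Dou et al. (2022) analyze value decomposition when rewards and transitions are additive over agents. Chen & Zhang (2023) study Bayesian network policies, and Chen et al. (2026) bound their suboptimality for a given partition, using exact gradients and an iteration bound that contains $|\mathcal A|^2$. Ding et al. (2025) obtain global optimality from a given coordination graph. Wang et al. (2026) use reachability to bound the loss from deleting cross-subteam rewards in locally interacting models. Our algorithm receives no structural information beyond the cap $M$.

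**Learning which variables interact.** Exactly separable functions can be decomposed and optimized by testing mixed differences (Munetomo & Goldberg, 1999; Streeter, 2004). Pelikan et al. (1999) proposed learning the dependencies from high-value samples, an idea related to ours. The closest result with errors is due to Bogdanov & Wang (2020), who learn a $K$-part partition within a factor $O(KN^2)$ of the best in averaged error metrics. An averaged error does not by itself control the value of the best joint action. Local search over all groups of $c$ agents (Pearce & Tambe, 2007) loses only $O(K\xi)$, but examines about $N^c$ groups.

**Optimization under misspecification.** With $d$ known features, uniform errors are amplified by about $\sqrt d$, and this is unavoidable in general (Du et al., 2020; Lattimore et al., 2020). Chierichetti et al. (2015) prove the corresponding result for nearly additive set functions. Our lower bound adapts the hiding argument of these works. In our upper bounds the features are unknown, and listing all candidates would give $d\approx N^c$.

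**Boltzmann dynamics.** Our search is a form of log-linear learning (Blume, 1993). The chain we run need not mix. We analyze it through local stationarity (Liu et al., 2024) and the complementary-path encoding of Jerrum & Sinclair (1989).

## 3 PRELIMINARIES

A cooperative Markov game has agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A^i$ with $2\le|\mathcal A^i|<\infty$, transitions $P$, a team reward $r$, and a discount $\gamma\in[0,1)$. We write $V_\pi$ for the value of a policy, $V_*$ for the optimal value, and $H=1/(1-\gamma)$. We measure performance by

$$\mathrm{subopt}(\pi):=\max_s\big(V_*(s)-V_\pi(s)\big).$$

For $V:\mathcal S\to[0,H]$, the Bellman backup is $Q_V(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$.

**Assumption 1.** *Rewards lie in $[0,1]$. A query $(s,a)$ returns $r(s,a)$ and an independent sample from $P(\cdot|s,a)$.*

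Fix an integer $c\ge2$ with $M:=2^c\ge\max_i|\mathcal A^i|$. A partition $\mathcal C=\{\mathcal C_k\}_{k=1}^K$ of the agents is *admissible* if every subteam $\mathcal C_k$ has at most $M$ joint actions. Each subteam then has at most $c$ agents.

**Definition 1** (Decomposition error). *For $F:\mathcal A\to\mathbb R$, let*

$$\mathrm{err}(F,\mathcal C):=\min_{f_1,\dots,f_K}\max_a\Big|F(a)-\sum_kf_k(a^{\mathcal C_k})\Big|,\qquad \mathrm{err}_M(F):=\min_{\mathcal C\text{ admissible}}\mathrm{err}(F,\mathcal C).$$

*The decomposition error of the game is*

$$\xi_M:=\max_s\ \sup_{V:\mathcal S\to[0,H]}\mathrm{err}_M\big(Q_V(s,\cdot)\big).$$

The best partition may depend on both $s$ and $V$. Chen et al. (2026) assume that one partition $\mathcal C$ makes $r$ and $P$ additive up to entrywise errors $|\epsilon_r|$ and $|\epsilon_P|$. If that partition is admissible, then

$$\xi_M\le\xi_{\mathcal C}:=|\epsilon_r|+\frac{\gamma|\mathcal S||\epsilon_P|}{1-\gamma}.\tag{1}$$

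The asymptotic term in their Theorem 2 is exactly $2K\xi_{\mathcal C}/(1-\gamma)$.

**The one-step problem.** Most of the work concerns a single function $F:\mathcal A\to[0,1]$. We can evaluate $F$ exactly, and we are given $\xi\in(0,1]$ with $\mathrm{err}_M(F)\le\xi$. The *loss* of a joint action $a$ is $\max F-F(a)$. Theorem 3 dispenses with exact evaluations and with knowledge of $\xi$.

**Shorthand notations.** For a function $g$ on a product space, points $a,b$, and a set $S$ of coordinates, define the *interaction*

$$I_g(a,b,S):=g(a)+g(b)-g(a^S,b^{-S})-g(b^S,a^{-S}).$$

It vanishes when $g$ is a function of the coordinates in $S$ plus a function of the others. We write $\log$ for the binary logarithm. Running times count arithmetic operations, exponentials and elementary random draws at unit cost.

## 4 WARM-UP: DEPENDENCY SCORES FOR SMALL SUBTEAMS

Fix agents $i\ne j$. Draw actions $x,x'$ for $i$, actions $y,y'$ for $j$, and a joint action $b$ for the other agents, all independently and uniformly. Obtain $b'$ by redrawing each coordinate of $b$ independently with probability $1/c$. Define

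$$\delta_{ij}(b):=F(x,y,b)-F(x',y,b)-F(x,y',b)+F(x',y',b),\qquad W_{ij}:=\tfrac14\,\mathbb E\big[\delta_{ij}(b)\,\delta_{ij}(b')\big].$$

The redrawing suppresses errors that involve many agents, which could otherwise inflate every score.

**Algorithm 1** (Score and merge).

1. Estimate every $W_{ij}$ to within $\xi^2/N^2$, replacing negative estimates by zero.
2. Start from singletons and scan the pairs in decreasing order of score. Merge the groups of $i$ and $j$ whenever their union has at most $M$ joint actions. Call the resulting partition $\mathcal D$.
3. For each $D\in\mathcal D$ and each of its joint actions $b$, estimate $\mathbb E[F\mid a^D=b]$ under uniform play to within $\xi/N$. Let $D$ play the action with the largest estimate.

This resembles the heuristic of Chen et al. (2026). It differs in using estimated scores, single linkage, and a cap on each subteam.

**Theorem 1** (Proof in A.1). *In the one-step problem, Algorithm 1 runs in time $\mathrm{poly}(N,M,1/\xi)$. With probability at least $1/2$, it returns an admissible partition with $\mathrm{err}(F,\mathcal D)\le4c^2\sqrt{NM}\,\xi$ and a joint action with loss at most $9c^2\sqrt{NM}\,\xi$.*

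The factor $\sqrt M$ appears because a subteam's best action can be rare under uniform play. For $M\ge N$, the bound is weaker than the $2K\xi$ available with a known partition. The next section handles this regime.

## 5 NEAR-OPTIMALITY WITHOUT KNOWING THE SUBTEAMS

We need two tools. The first optimizes over a set of coordinates without knowing which set it is.

Let $Z$ be a finite product space and $G:Z\to[-2,2]$. Let $\mathcal M$ be a family of $n$ nonempty sets of coordinates, called *moves*, each with at most $\Omega$ configurations. Given $t\in(0,1]$ and $\delta\in(0,1)$, set

$$\beta=\frac{\ln(2\Omega/\delta)}{t},\qquad T=\Big\lceil 8n^3\delta^{-2}e^{136\beta t}\big(\ln|Z|+4\beta\big)\Big\rceil .$$

The procedure $\mathrm{Explore}(G,\mathcal M,t)$ starts at any point. At each step it picks a move uniformly and resamples those coordinates from their conditional law under $\mu\propto e^{\beta G}$. It returns the state at a uniformly random time in $\{0,\dots,T-1\}$. It makes $\mathrm{poly}(n,\Omega,\log|Z|,1/t,1/\delta)$ evaluations of $G$.

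**Lemma 1** (Proof in A.2). *Let $C$ be a disjoint union of moves $p_1,\dots,p_m$, and suppose that $C$ has at most $\Omega$ configurations. Suppose also that $|I_G(x,y,S)|\le68t$ whenever $x,y$ agree outside $C$ and $S$ is a union of some of the $p_j$. Then, with probability at least $1-\delta$, no change to the coordinates in $C$ increases $G$ at the output by more than $t$.*

The lemma assumes nothing about interactions among coordinates outside $C$. Mistakes elsewhere in the team therefore do not affect it.

The second tool divides an interaction among pairs. Let $\mathcal P$ be a partition of the agents into *pieces*. A *probe* is a triple $z=(a,b,S)$, where $a,b\in\mathcal A$ and $S$ is a union of pieces. Probes form a product space with one coordinate per piece $p$, recording $a^p$, $b^p$, and whether $p\subseteq S$.

Fix a probe and pieces $p\subseteq S$ and $q\not\subseteq S$. Draw $u,v$ independently and uniformly from $[0,1]$. Each other piece independently follows $b$, with probability $u$ if it lies in $S$ and $v$ otherwise, and follows $a$ with the remaining probability. Let $w$ be the resulting action of these pieces, and define

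$$\phi_{pq}(g):=\mathbb E\big[g(b^p,b^q,w)-g(b^p,a^q,w)-g(a^p,b^q,w)+g(a^p,a^q,w)\big].$$

This is a second-order version of Owen's (1972) integral formula for the Shapley value. It is linear in $g$, and it vanishes if $g$ ignores either $p$ or $q$.

**Lemma 2** (Proof in A.3). *For every probe $z$ and every $g:\mathcal A\to\mathbb R$,*

$$\sum_{p,q}\phi_{pq}(g)=I_g(z),\qquad\sum_{p,q}\phi_{pq}(g)^2\le100\,\|g\|_\infty^2 .$$

The second bound does not depend on $N$. At any one probe, the decomposition error can distort only a limited number of scores.

**Algorithm 2** (Expose and merge). Use $\Omega=M^3$ throughout, with $\delta$ as specified in A.4.

1. Let $\mathcal P$ consist of singletons.
2. For each *level* $\Lambda=4,2,1,\tfrac12,\dots$ with $\Lambda\ge64\xi$, set $\tau=\Lambda/(2c^2)$ and perform $c$ *rounds* of the following steps.
   - Obtain a probe $z$ by running Explore on the function $I_F$, with single coordinates as moves and $t=\Lambda/8$.
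   - Estimate each $\phi_{pq}(F)$ at $z$ to within $\tau/4$. Link $p$ and $q$ if the estimate exceeds $\tau$.
   - Merge each connected component of the links into one piece, provided that it has at most $M$ joint actions.
3. Return $\mathrm{Explore}(F,\mathcal M,\xi)$, where $\mathcal M$ contains every set that was a piece at any time.

**Theorem 2** (Proof in A.4). *Suppose $F:\mathcal A\to[0,1]$ satisfies $\mathrm{err}(F,\mathcal C)\le\xi$ for some admissible partition $\mathcal C$ with $K$ subteams. Given $\xi$ and exact evaluations of $F$, but not $\mathcal C$, Algorithm 2 runs in time $\mathrm{poly}(N,M,1/\xi)$. With probability at least $1/2$, its loss is at most*

$$(3K+200c^6)\,\xi.$$

We now return to Markov games. Define

$$\alpha:=\min\Big\{c^2\sqrt{NM},\ \frac{\log|\mathcal A|}{c}+c^6\Big\}.$$

Every admissible partition has $K\ge\log|\mathcal A|/c$, so $\alpha\le K+c^6$.

**Theorem 3** (Proof in A.5). *There are an absolute constant $C_0\ge1$ and an algorithm with the following property. Under Assumption 1, given $c$ and $\epsilon,\delta\in(0,1)$, the algorithm uses time and queries*

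$$|\mathcal S|\cdot\mathrm{poly}\big(N,M,H,1/\epsilon,\log(|\mathcal S|/\delta)\big).$$

*With probability at least $1-\delta$, it returns a deterministic policy $\pi$ with*

$$\mathrm{subopt}(\pi)\le\epsilon+\frac{C_0\,\alpha\,\xi_M}{1-\gamma}.$$

*The algorithm is given neither $\xi_M$ nor any partition.*

Raising $M$ to a constant power keeps the running time polynomial and reduces $\log|\mathcal A|/c$ by that constant. This absorbs $C_0$.

**Corollary 1** (Proof in A.5). *Fix $L\ge1$ and $\kappa\in(0,1]$, and let $N$ be sufficiently large in terms of these constants. Suppose Assumption 1 holds and the game decomposes as in (1) over an unknown partition $\mathcal C$ with $K$ subteams, each having at most $N^L$ joint actions. In time $|\mathcal S|\cdot\mathrm{poly}(N,H,1/\epsilon,\log(|\mathcal S|/\delta))$, one can find, with probability at least $1-\delta$, a policy with*

$$\mathrm{subopt}(\pi)\le\epsilon+\frac{\kappa K\xi_{\mathcal C}}{1-\gamma}.$$

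The corollary covers subteams of $\Theta(\log N)$ binary agents, for which enumerating candidate groups takes time $N^{\Theta(\log N)}$.

**Proof sketch.** Theorem 2 rests on four steps.

*1) Exposing interactions.* Suppose the pieces inside a subteam interact with strength at most $\Lambda$. The function $I_F$ is itself nearly additive over the subteams, and this subteam's term is bounded by $\Lambda$. By Lemma 1, Explore nearly maximizes that term. It does so for all such subteams at the same probe.

*2) Merging.* If the remaining interaction of a subteam exceeds $\Lambda/2$, Lemma 2 assigns a share of order $\Lambda/c^2$ to one of its pairs. That pair is merged unless the error interferes. After $c$ rounds, the bound $\Lambda$ has been halved.

*3) Counting mistakes.* By Lemma 2, the error interferes with only $O(c^4\xi^2/\Lambda^2)$ subteams per round. Each of them loses $O(c\Lambda)$, because its earlier pieces remain available as moves. Summing over rounds and levels gives $O(c^6\xi)$.

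*4) Optimizing.* Every other subteam ends with interaction $O(\xi)$ among its pieces. The last call to Explore optimizes it to within $3\xi$, although the subteam itself may never have been identified.

## 6 LOWER BOUNDS

Consider $N=Kc$ agents with two actions each. For a query budget $T\ge1$, define

$$\theta:=\begin{cases}1+2\log(10T)/c&\text{if }M\ge K^2,\\[2pt] \sqrt{2K\ln(20T)/M}+\ln(20T)&\text{otherwise.}\end{cases}$$

**Theorem 4** (Proof in A.6). *Suppose $\theta\le K/32$ and $0<\xi\le1/K$. Consider one-state games whose reward $F$ has error at most $\xi$ over a partition into $K$ subteams of $c$ agents. Let a randomized algorithm make at most $T$ queries.*

*(i) Even if it is given the partition, on some such game its policy has expected suboptimality at least $\dfrac{K\xi}{2\theta(1-\gamma)}$.*

*(ii) If it is not given the partition and must return an admissible partition $\mathcal D$, then on some such game $\mathrm{err}(F,\mathcal D)\ge\dfrac{K\xi}{32\,\theta}$ with probability at least $1/2$.*

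Let $T\le(NM)^L$ for a constant $L$, let $c^7\le N$, and let $N$ be large. Then $\theta\le K/32$, and the two cases read as follows.

- If $M\ge N^2$, then $\theta=O(L)$ and $\alpha\le2K$. The bias in Theorem 3 is optimal up to a factor $O(L)$, even among algorithms that know the partition.
- For smaller $M$, we have $K/\theta=\Omega\big(\min\{\sqrt{KM/\ln(20T)},\,K/\ln(20T)\}\big)$. The bias is optimal up to a factor polylogarithmic in $NM$.

Part (ii) explains why Algorithm 2 is not analyzed through the error of its final partition. For $M\ge N^2$, that error can be $\Omega(K\xi/L)$ for every algorithm within the query budget.

## 7 CONCLUSION

With a generative model, a team can compete with the best state-dependent subteam structure in time polynomial in the number of agents and the number of joint actions per subteam. For large teams with binary actions and $N^2\le M\le2^{N^{1/7}}$, knowing the partition improves the achievable bias by at most a constant factor.

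Three questions remain. The exponent of $M$ in our analysis of Algorithm 2 is in the hundreds, so a practical version needs a sharper analysis. We do not know whether the additive $c^6$ term is necessary when there are few subteams. We also leave open the corresponding guarantee for online interaction without a generative model.

## A PROOFS

In A.1 and A.4, fix an admissible partition $\mathcal C$ and write

$$F=f+e,\qquad f=\sum_kf_k(a^{\mathcal C_k}),\qquad\|e\|_\infty\le\xi.$$

### A.1 PROOF OF THEOREM 1

All estimated quantities are means of bounded random variables. By Hoeffding's inequality, polynomially many evaluations make all estimates accurate with probability at least $1/2$. Assume that they are.

Use the uniform distribution on $\mathcal A$ and the orthogonal decomposition $F=\sum_{U\subseteq\mathcal N}F_U$ (O'Donnell, 2014, Section 8.3). Here $F_U$ depends only on $a^U$ and has mean zero in each coordinate of $U$.

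**Scores across subteams.** Put $\rho=1-1/c$. Only components with $i,j\in U$ contribute to $\delta_{ij}$. In the product $\delta_{ij}(b)\delta_{ij}(b')$, a term has zero mean unless both factors use the same $U$ and the same actions of $i$ and $j$. Such a term contributes only when no other coordinate of $U$ is redrawn. Hence

$$W_{ij}=\sum_{U\ni i,j}\rho^{|U|-2}\|F_U\|_2^2 .$$

For a partition, let $\mathrm{cut}_W$ denote the total score of the pairs it separates. If $U$ is not contained in a subteam of $\mathcal C$, then $F_U=e_U$. Also $\binom m2c^{-2}\rho^{m-2}\le1$, since this is a binomial probability. Therefore

$$\mathrm{cut}_W(\mathcal C)\le\sum_U\binom{|U|}2\rho^{|U|-2}\|e_U\|_2^2\le c^2\xi^2 .$$

**The greedy partition.** Let $\widehat W$ be the estimated scores. For $\lambda\ge0$, the pairs with $\widehat W_{ij}>\lambda$ form a prefix of the scan. Suppose $n_\lambda$ of them are separated by $\mathcal C$. These pairs touch at most $2n_\lambda$ subteams.

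While the prefix is scanned, every group meeting an untouched subteam stays inside it. All prefix pairs in that subteam are therefore merged. So $\mathcal D$ separates at most $n_\lambda+2n_\lambda\binom c2\le c^2n_\lambda$ prefix pairs. Integrating over $\lambda$ gives $\mathrm{cut}_{\widehat W}(\mathcal D)\le c^2\,\mathrm{cut}_{\widehat W}(\mathcal C)$. The estimation errors sum to at most $\xi^2$, so

$$\mathrm{cut}_W(\mathcal D)\le c^2(c^2+1)\xi^2+\xi^2\le2c^4\xi^2 .$$

**The uniform error.** For an admissible partition $\mathcal B$, let $\Pi_{\mathcal B}$ retain the components whose index set lies within a block of $\mathcal B$. A function $g$ in its range is a sum of at most $N$ orthogonal functions, each depending on one block. Each block has at most $M$ joint actions, so Cauchy–Schwarz gives

$$\|g\|_\infty\le\sqrt{NM}\,\|g\|_2.\tag{2}$$

Write $\Pi_{\mathcal C}F-\Pi_{\mathcal D}F=g_1-g_2$, where $g_1$ consists of the components retained only by $\Pi_{\mathcal C}$, and $g_2$ of those retained only by $\Pi_{\mathcal D}$.

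Each index set $U$ in $g_1$ contains a pair separated by $\mathcal D$. It also has $|U|\le c$, so $\rho^{|U|-2}\ge1/3$. Thus $\|g_1\|_2^2\le6c^4\xi^2$. The components of $g_2$ are components of $e$, so $\|g_2\|_2\le\xi$. Finally, $F-\Pi_{\mathcal C}F=e-\Pi_{\mathcal C}e$. Applying (2) to $g_1$, $g_2$ and $\Pi_{\mathcal C}e$ yields

$$\|F-\Pi_{\mathcal D}F\|_\infty\le(\sqrt6\,c^2+3)\sqrt{NM}\,\xi\le4c^2\sqrt{NM}\,\xi .$$

Up to a constant, $\Pi_{\mathcal D}F$ equals $\sum_{D\in\mathcal D}\mathbb E[F\mid a^D]$. Step 3 maximizes this function to within $2\xi$. The loss is at most $8c^2\sqrt{NM}\,\xi+2\xi\le9c^2\sqrt{NM}\,\xi$. $\square$

### A.2 PROOF OF LEMMA 1

For a set $p$ of coordinates, let $B_p$ be the kernel that resamples them from their conditional law under $\mu$. Let $\nu_s$ be the law of the chain at time $s$. The output has law $\nu=T^{-1}\sum_{s<T}\nu_s$.

**Each move nearly preserves $\nu$.** The chain rule for relative entropy gives

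$$\mathrm{KL}(\nu_s\|\mu)=\mathrm{KL}(\nu_s\|\nu_sB_p)+\mathrm{KL}(\nu_sB_p\|\mu).$$

Average over $p\in\mathcal M$ and use convexity to obtain

$$\frac1n\sum_p\mathrm{KL}(\nu_s\|\nu_sB_p)\le\mathrm{KL}(\nu_s\|\mu)-\mathrm{KL}(\nu_{s+1}\|\mu).$$

Since $G$ takes values in $[-2,2]$, we have $\mathrm{KL}(\nu_0\|\mu)\le\ln|Z|+4\beta$. Sum over $s$, then apply joint convexity and Pinsker's inequality. For every move $p$,

$$\|\nu-\nu B_p\|_1\le\sqrt{\frac{2n(\ln|Z|+4\beta)}T}\le\frac{\delta\,e^{-68\beta t}}{2n}.\tag{3}$$

**Resampling $C$ nearly preserves $\nu$.** Let $h=\nu/\mu$. Define $h_j=\mathbb E_\mu[h\mid z^{-p_j}]$, which is the density of $\nu B_{p_j}$ with respect to $\mu$. For $x,y$ that agree outside $C$, put $\omega(x,y)=\mu(x)\,\mu(y^C\mid x^{-C})$. Then

$$\|\nu-\nu B_C\|_1\le\sum_{x,y}\omega(x,y)\,|h(x)-h(y)|.$$

Let $z_i$ agree with $y$ on $p_1\cup\dots\cup p_i$ and with $x$ elsewhere. Let $\bar z_i$ be the point obtained by exchanging the roles of $x$ and $y$. Since $h_j(z_{j-1})=h_j(z_j)$,

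$$|h(x)-h(y)|\le\sum_{j=1}^m\big(|h-h_j|(z_{j-1})+|h-h_j|(z_j)\big).$$

For each $i$, the map $(x,y)\mapsto(z_i,\bar z_i)$ is a bijection of the pairs that agree outside $C$. The hypothesis on $I_G$ gives $\omega(x,y)\le e^{68\beta t}\omega(z_i,\bar z_i)$. Moreover, $\sum_{\bar z}\omega(z,\bar z)=\mu(z)$. Consequently, by (3) and $m\le n$,

$$\|\nu-\nu B_C\|_1\le2e^{68\beta t}\sum_{j=1}^m\|\nu-\nu B_{p_j}\|_1\le\delta .$$

**Conclusion.** Under $\nu B_C$, the coordinates in $C$ have their conditional Boltzmann law. The probability that they are more than $t$ below the conditional maximum is at most $\Omega e^{-\beta t}=\delta/2$. Passing to $\nu$ adds at most the total variation distance, which is at most $\delta/2$. $\square$

### A.3 PROOF OF LEMMA 2

Encode by $x\in\{0,1\}^{\mathcal P}$ the joint action in which piece $p$ follows $b$ if $x_p=1$ and follows $a$ otherwise. Let $\hat g$ be the multilinear extension of $g$ in these variables. Let $x(u,v)$ equal $u$ on the pieces in $S$ and $v$ on the others. Then

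$$\phi_{pq}(g)=\int_0^1\!\!\int_0^1\partial_p\partial_q\hat g\big(x(u,v)\big)\,du\,dv.$$

The sum of the integrands over $p\subseteq S$ and $q\not\subseteq S$ is $\partial_u\partial_v[\hat g(x(u,v))]$. Its integral is the alternating sum over the four corners of the square, which is $I_g(z)$.

For the inequality, fix $u,v\in(0,1)$ and set $\sigma=\sqrt{u(1-u)v(1-v)}$. Let $X$ have independent Bernoulli coordinates with mean $x(u,v)$. The functions $(X_p-u)(X_q-v)/\sigma$ are orthonormal. The inner product of $g(X)$ with the function indexed by $(p,q)$ is $\sigma\,\partial_p\partial_q\hat g(x(u,v))$. Bessel's inequality gives

$$\Big(\sum_{p,q}\big(\partial_p\partial_q\hat g(x(u,v))\big)^2\Big)^{1/2}\le\frac{\|g\|_\infty}{\sigma}.$$

By Minkowski's integral inequality,

$$\Big(\sum_{p,q}\phi_{pq}(g)^2\Big)^{1/2}\le\|g\|_\infty\Big(\int_0^1\frac{du}{\sqrt{u(1-u)}}\Big)^2\le10\,\|g\|_\infty.\qquad\square$$

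### A.4 PROOF OF THEOREM 2

Assume $\xi\le1/16$, since otherwise the bound exceeds one.

**Running time and failure probability.** There are at most $R=c\lceil\log(1/\xi)\rceil$ rounds. Set $\delta=1/(8N^2(R+1))$, and estimate each score with failure probability at most $\delta$. Every piece has at most $M$ joint actions. The pieces ever formed are nested or disjoint, so there are fewer than $2N$ of them. The running time is therefore $\mathrm{poly}(N,M,1/\xi)$.

Each round below uses at most $N$ applications of Lemma 1 and $N^2$ estimates. The final call uses at most $3N$ applications. Each fails with probability at most $\delta$, conditionally on the past. With probability at least $1/2$ none fails, and we assume this from now on.

**Clean subteams.** In a round, call a pair $(p,q)$ *spoiled* if $|\phi_{pq}(e)|>\tau/2$. All subteams of $\mathcal C$ are initially *clean*. A subteam stops being clean, permanently, in the first round in which it contains a piece of a spoiled pair.

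By Lemma 2, a round has at most $400\xi^2/\tau^2$ spoiled pairs. Each affects at most two subteams. The number of subteams that stop being clean in one round at level $\Lambda$ is therefore at most

$$3200\,c^4\xi^2/\Lambda^2.\tag{4}$$

For a clean subteam, define $\Delta_k=\max_z|I_{f_k}(z)|$, where $z$ ranges over probes for the current pieces. Merging pieces cannot increase $\Delta_k$. Exchanging $a$ and $b$ outside $S$ reverses the sign of $I_{f_k}$, so $\Delta_k=\max_zI_{f_k}(z)$.

We prove two invariants by induction.

- **(a)** Every piece that meets a clean subteam is contained in it.
- **(b)** Throughout level $\Lambda$, every clean subteam has $\Delta_k\le\Lambda$.

Invariant (a) holds for singletons. For the initial case of (b), take $a,b$ that agree outside $\mathcal C_k$. Then $I_{f_k}=I_F-I_e$, so $\Delta_k\le2+4\xi\le4$.

**Preserving (a).** Suppose $\mathcal C_k$ is clean at the end of a round. Consider a pair with one piece inside $\mathcal C_k$ and the other outside. By (a), no $f_l$ depends on both pieces, so $\phi_{pq}(f)=0$. The pair is not spoiled, so its estimated score is at most $\tau/2+\tau/4<\tau$.

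Hence no link leaves $\mathcal C_k$. Every component that meets $\mathcal C_k$ lies inside it, has at most $M$ joint actions, and is merged. This preserves (a).

**Preserving (b).** Suppose $\mathcal C_k$ is clean at the end of a round at level $\Lambda$, and $\Delta_k>\Lambda/2$ at the start of that round. The probe coordinates belonging to $\mathcal C_k$ have at most $M^22^c=M^3$ configurations. In the decomposition

$$I_F=I_{f_k}+\sum_{l\ne k}I_{f_l}+I_e,$$

the first term depends only on these coordinates and is bounded by $\Lambda$. By (a), the middle sum does not depend on them. The last term is bounded by $4\xi$.

For $G=I_F$, the interactions in Lemma 1 are thus at most $4\Lambda+16\xi\le68(\Lambda/8)$. The lemma applies, and the returned probe satisfies

$$I_{f_k}(z)\ge\Delta_k-\Lambda/8-8\xi>\Lambda/4.$$

By Lemma 2, $I_{f_k}(z)$ is the sum of $\phi_{pq}(f_k)$ over at most $c^2/4$ pairs inside $\mathcal C_k$. One such pair has

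$$\phi_{pq}(f)=\phi_{pq}(f_k)>\Lambda/c^2=2\tau.$$

It is not spoiled, so its estimated score exceeds $2\tau-\tau/2-\tau/4>\tau$. The number of pieces in $\mathcal C_k$ therefore decreases.

This cannot happen in all $c$ rounds of a level, because the subteam has at most $c$ agents. Every subteam that is clean at the end of the level thus has $\Delta_k\le\Lambda/2$, which proves (b). After the last level, every clean subteam has $\Delta_k<64\xi$.

**The final call.** Let $\hat a$ be the output. For a clean subteam, take $x,y$ that agree outside it and a union $S$ of its pieces. Then $|I_F(x,y,S)|\le\Delta_k+4\xi\le68\xi$. By Lemma 1, changing the actions of $\mathcal C_k$ increases $F$ by at most $\xi$. Hence

$$\max f_k-f_k(\hat a)\le3\xi.\tag{5}$$

Lemma 1 also applies to every individual move, since its hypothesis on interactions is trivial when $m=1$. Changing one move $p\subseteq\mathcal C_k$ therefore increases $f_k$ by at most $3\xi$.

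Now suppose $\mathcal C_k$ stopped being clean in a round at level $\Lambda$. Let $p_1,\dots,p_m$ be its pieces at the start of that round. They partition $\mathcal C_k$, they are all moves, and their value of $\Delta_k$ is at most $\Lambda$.

Let $y$ maximize $f_k$. Let $y_j$ agree with $y$ on $p_1\cup\dots\cup p_j$ and with $\hat a$ elsewhere. Then

$$f_k(y_j)-f_k(y_{j-1})=I_{f_k}(y_j,\hat a,p_j)+f_k(y^{p_j},\hat a^{-p_j})-f_k(\hat a)\le\Lambda+3\xi .$$

Summing over $j$ gives

$$\max f_k-f_k(\hat a)\le c(\Lambda+3\xi)\le\tfrac32c\Lambda.\tag{6}$$

The levels are geometric and at least $64\xi$, so $\sum_\Lambda1/\Lambda\le1/(32\xi)$. By (4) and (6), the subteams that are not clean lose in total at most

$$\sum_\Lambda c\cdot\frac{3200\,c^4\xi^2}{\Lambda^2}\cdot\frac32c\Lambda\le150\,c^6\xi.$$

Adding (5) over the clean subteams, and $2\xi$ for passing from $f$ to $F$, gives

$$\max F-F(\hat a)\le(3K+150c^6+2)\,\xi\le(3K+200c^6)\,\xi.\qquad\square$$

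### A.5 PROOFS OF THEOREM 3 AND COROLLARY 1

**Bounding $K$.** Merging subteams does not increase the decomposition error. Starting from a best admissible partition, merge subteams until no two can be merged admissibly. Any two remaining subteams then have more than $2^c$ joint actions together, so $K\le2\log|\mathcal A|/c+1$. Consequently, the smaller of the loss bounds in Theorems 1 and 2 is $O(\alpha\xi)$.

**Noise and unknown error.** Suppose we have only independent samples in $[0,1]$ with mean $F(a)$, and fix $\eta\in(0,1)$. The first time an action is queried, average a batch of samples and store the result for reuse.

For the analysis, draw all batches in advance. Let $\bar F(a)$ be the batch average projected onto $[F(a)-\eta,F(a)+\eta]$. Then $\bar F$ takes values in $[0,1]$, and $\mathrm{err}_M(\bar F)\le\mathrm{err}_M(F)+\eta$.

The actual run coincides with a run on $\bar F$ unless a queried batch has error above $\eta$. Each new batch is independent of the past. For $q$ queries, batches of size $O(\eta^{-2}\log(q/\delta'))$ make this event have probability at most $\delta'/2$.

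Run both algorithms for every guess $\xi=\min\{1,2^j\eta\}$, with $0\le j\le\lceil\log(1/\eta)\rceil$. Repeat each run $\lceil\log(2/\delta')\rceil$ times, and keep the action with the largest stored value. The running-time bounds hold whether or not a guess is valid. One guess is valid and at most $2(\mathrm{err}_M(F)+\eta)$. Thus, for an absolute constant $C_0\ge1$, with probability at least $1-\delta'$ the loss is at most

$$C_0\,\alpha\,\big(\mathrm{err}_M(F)+\eta\big).\tag{7}$$

**Value iteration.** We use the monotone update of Sidford et al. (2018). Set

$$n=\lceil H\ln(2H/\epsilon)\rceil,\qquad\eta=\frac{\epsilon}{2(C_0\alpha+1)H^2}.$$

Start from $V_0=0$ and any deterministic policy $\pi_0$. At iteration $i<n$ and state $s$, apply (7) to $F=Q_{V_i}(s,\cdot)/H$. Samples are given by $(r(s,a)+\gamma V_i(s'))/H\in[0,1]$. Let $a_s$ be the returned action.

With fresh samples, compute $q_s\le H$ such that

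$$Q_{V_i}(s,a_s)-\eta H\le q_s\le Q_{V_i}(s,a_s).$$

If $q_s>V_i(s)$, set $V_{i+1}(s)=q_s$ and $\pi_{i+1}(s)=a_s$. Otherwise retain both. Allow each call and each estimate a failure probability of $\delta/(2n|\mathcal S|)$, and assume that all succeed. The running time is as claimed.

The functions $V_i$ are nondecreasing in $i$ and take values in $[0,H]$. Induction gives $V_i(s)\le Q_{V_i}(s,\pi_i(s))$ for all $s$. Iterating this inequality gives $V_n\le V_{\pi_n}\le V_*$.

By (7) and Definition 1,

$$V_{i+1}(s)\ge\max_aQ_{V_i}(s,a)-b,\qquad b:=C_0\alpha\xi_M+(C_0\alpha+1)\eta H.$$

Hence $\max_s(V_*-V_{i+1})(s)\le\gamma\max_s(V_*-V_i)(s)+b$, and

$$\mathrm{subopt}(\pi_n)\le\gamma^nH+bH\le\epsilon+C_0\alpha\xi_MH.$$

This proves Theorem 3.

**The corollary.** Take $c=\lceil(2C_0L/\kappa)\log N\rceil$. Then $M$ is polynomial in $N$, and $\mathcal C$ is admissible, so (1) applies. We have

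$$N\le\log|\mathcal A|\le KL\log N.$$

The upper bound gives $C_0\log|\mathcal A|/c\le\kappa K/2$. The two bounds together give $K\ge N/(L\log N)$, so $C_0c^6\le\kappa K/2$ for large $N$. Therefore $C_0\alpha\le\kappa K$. $\square$

### A.6 PROOF OF THEOREM 4

**The games.** For a partition $\mathcal C$ into $K$ subteams of size $c$ and a hidden action $y\in\{0,1\}^N$, define

$$X(a)=\big|\{k:a^{\mathcal C_k}=y^{\mathcal C_k}\}\big|,\qquad h=\xi/\theta,\qquad f=hX,\qquad m=hK/M.$$

Let the reward be

$$F=m+\mathrm{sign}(f-m)\,\max\{|f-m|-\xi,\,0\}.$$

Then $\|F-f\|_\infty\le\xi$ and $0\le F\le hK\le1$. Also $F(a)=m$ whenever $|X(a)-K/M|\le\theta$.

Choose $y$ uniformly. For fixed $a$ and $\mathcal C$, the variable $X(a)$ is binomial with parameters $K$ and $1/M$. We claim that

$$\Pr\big(|X(a)-K/M|>\theta\big)\le\frac1{10T}.$$

If $M\ge K^2$, the event implies $X(a)>\theta$. This has probability at most $(K/M)^\theta\le M^{-\theta/2}\le1/(10T)$. In the other case, the claim is Bernstein's inequality with variance at most $K/M$.

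Fix the algorithm's random bits and consider the *null run*, in which every query returns $m$. By a union bound, the actual run equals the null run with probability at least $9/10$.

**Part (i).** Fix $\mathcal C$ and reveal it. The policy returned by the null run is independent of $y$, so its expected one-step reward is at most $hK/M+\xi$. The actual run exceeds this by at most $hK/10$ in expectation. The optimal one-step reward is at least $hK-\xi$.

Since $M\ge4$ and $\xi=h\theta\le hK/32$, the expected gap is at least

$$hK\big(1-\tfrac14-\tfrac1{10}-\tfrac1{16}\big)\ge hK/2.$$

Multiplying by $H$ and fixing a worst $y$ proves (i).

**Part (ii).** Choose $\mathcal C$ uniformly as well. The partition $\mathcal D$ returned by the null run is independent of $\mathcal C$, and its blocks have at most $c$ agents. A given subteam of $\mathcal C$ lies within a block of $\mathcal D$ with probability at most $(c-1)/(N-1)\le1/K$. By Markov's inequality and $K\ge32$, with probability at least $15/16$ at least $K/2$ subteams meet two or more blocks of $\mathcal D$.

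On this event, a uniformly random union of blocks of $\mathcal D$ splits each such subteam with probability at least $1/2$. Some union $S$ therefore splits at least $K/4$ subteams. Let $\bar y$ be the coordinatewise complement of $y$. Each split subteam contributes $h$ to $I_f(y,\bar y,S)$, and every other subteam contributes zero. Thus $I_f(y,\bar y,S)\ge hK/4$.

Every function $g$ that is additive over $\mathcal D$ has $I_g(y,\bar y,S)=0$, so $\|f-g\|_\infty\ge hK/16$. It follows that

$$\mathrm{err}(F,\mathcal D)\ge\frac{hK}{16}-\xi\ge\frac{hK}{32}=\frac{K\xi}{32\,\theta}.$$

This holds for the actual run with probability at least $1-\frac1{10}-\frac1{16}>\frac12$. Fixing a worst pair $(\mathcal C,y)$ proves (ii). $\square$
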